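# Exact $\mathcal H^\infty$ Controller Design for MIMO Plants with a Dead Time in Every Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariable $\mathcal H^\infty$ problems have finite solutions when the delays act at the inputs and outputs of a rational plant. Process models usually have a separate dead time in each entry and fall outside this class. This paper solves the mixed sensitivity problem for $2\times2$ plants with four arbitrary real dead times. The weights are diagonal and rational, the weight on the complementary sensitivity is improper, and the weighted plant is bounded and boundedly invertible on the imaginary axis. The plant may be unstable and may have infinitely many unstable zeros. The optimal cost is found from a rank test on a finite matrix. All suboptimal controllers are generated by a system of rational blocks, delays and finite impulse response (FIR) filters, and some optimal controller has ratios of quasi-polynomials as its entries. The same holds for $n\times n$ plants whose dead times are input/output delays plus one extra delay in part of a single row or column. For every other array of dead times there are a plant and weights for which no optimal controller has this form.

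## 1. Introduction

Exact $\mathcal H^\infty$ design for delay systems began with the SISO dead-time plant (Foias et al., 1986; Zhou and Khargonekar, 1987). The skew Toeplitz method (Foias et al., 1996; Toker and Özbay, 1995) covers more general SISO plants, provided that their inner and outer factors are known. Gümüşsoy and Özbay (2006) and Gumussoy (2012) found these factors for plants with commensurate delays built from $F$-systems, which have finitely many unstable zeros, and $I$-systems, whose conjugates have this property. They also showed that the optimal controllers consist of rational blocks, delays and FIR filters.

For MIMO plants, Meinsma and Zwart (2000) treated a single loop delay by $J$-spectral factorization. Meinsma and Mirkin (2005) solved the standard problem with a different delay in each input and output channel. Kashima (2005) considered a rational plant in series with a scalar inner function. The multivariable skew Toeplitz theory of Özbay and Tannenbaum (1990) takes the inner factors as given. Broader classes of plants are handled numerically (Apkarian and Noll, 2018; Peet, 2020).

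The usual model in process control has entries $p_{ik}(s)e^{-h_{ik}s}$ with unrelated dead times (Wood and Berry, 1973; Holt and Morari, 1985; Jerome and Ray, 1986). A full $2\times2$ plant of this kind reduces to input/output delays only if $h_{11}+h_{22}=h_{12}+h_{21}$. We are not aware of an exact $\mathcal H^\infty$ solution for the general case.

We give such a solution for the regular mixed sensitivity problem with diagonal weights (assumptions A.1–A.3 below). It rests on two observations. First, a $2\times2$ determinant has only two terms, so it is an $F$-system or an $I$-system. Second, the remaining three delays only move the instants at which signals start, so they need not be commensurate with $h_{11}+h_{22}-h_{12}-h_{21}$. We then determine, for every $n$, exactly which arrays of dead times guarantee an optimal controller made of ratios of quasi-polynomials.

## 2. Preliminary Definitions and Results

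We identify $\mathcal L^2$ of the imaginary axis with $\mathcal L^2(\mathbb R)$ by the Laplace transform. Then $\mathcal H^2$ and $\mathcal H^2_-$ are the signals supported on $t\ge0$ and $t\le0$, with projections $\Pi_\pm$. The bounded analytic functions on the right and left half planes form $\mathcal H^\infty$ and $\mathcal H^\infty_-$. We write $Z^\sim(s)=Z(-\bar s)^*$, $T_Z=\Pi_+Z|_{\mathcal H^2}$ and $\partial=d/dt$.

A *delay sum* is a finite sum $\sum_k r_k(s)e^{-\tau_ks}$ with rational coefficients $r_k$ and real delays $\tau_k$ of either sign. It is a *quasi-polynomial* if the $r_k$ are polynomials. It is *regular* if they are proper and have no imaginary poles. A matrix is *finite* if its entries are ratios of quasi-polynomials. Finite functions are ratios of bounded analytic functions in each half plane, so an identity on the axis between them and Hardy space functions extends to the corresponding half plane.

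Consider the plant
$$P(s)=\big[\,p_{ik}(s)e^{-h_{ik}s}\,\big]_{i,k=1}^n,\qquad h_{ik}\ge0 .$$
The array $(h_{ik})$ is its *pattern*. A controller $C$ stabilizes $P$ when $Q=C(I+PC)^{-1}$ satisfies
$$Q,\quad PQ,\quad QP,\quad (I-PQ)P\ \in\ \mathcal H^\infty. \tag{1}$$
The optimal cost is
$$\gamma_{opt}=\inf_{C\text{ stabilizing}}\left\|\begin{bmatrix}W_1(I+PC)^{-1}\\ W_2PC(I+PC)^{-1}\end{bmatrix}\right\|_\infty . \tag{2}$$
We make the following assumptions.

- **A.1** The $p_{ik}$ are real, rational and proper, with no imaginary poles.
- **A.2** $W_1=\operatorname{diag}(w_{1i})$ and $W_2=\operatorname{diag}(w_{2i})$ are real and rational, with no finite poles in $\operatorname{Re}s\ge0$. Each $w_{1i}$ is proper, each $w_{2i}$ is improper, and the two have no common imaginary zero. Let $V$ be the diagonal minimum phase factor with $V^\sim V=W_1^\sim W_1+W_2^\sim W_2$.
- **A.3** For some $D=\operatorname{diag}((s+1)^{-n_k})$ with integers $n_k\ge0$, the entries of $N=VPD$ are regular and $\inf_\omega|\det N(j\omega)|>0$.

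Assumption A.3 is the usual rank condition on the axis and at infinity. Put
$$\kappa_i=\frac{w_{1i}^\sim w_{1i}\,w_{2i}^\sim w_{2i}}{w_{1i}^\sim w_{1i}+w_{2i}^\sim w_{2i}},\qquad \gamma_0^2=\max_i\sup_\omega\kappa_i(j\omega).$$
Since each $w_{2i}$ is improper, $\|W_1(\infty)\|\le\gamma_0$.

### 2.1 Patterns with a Single Internal Delay

**Definition 2.1.** A pattern is *single-line* if $h_{ik}=a_i+b_k+\theta e_{ik}$, where $a_i,b_k$ are real, $\theta>0$, $e_{ik}\in\{0,1\}$, and all nonzero $e_{ik}$ lie in one row or in one column.

A negative $\theta$ gives the same class, since $e$ can be complemented within its row or column. Every $2\times2$ pattern is single-line.

A *transversal* is a set of positions with one in each row and each column. Its *total* is the sum of its dead times. Call a set of positions a *triangle* if it contains exactly three transversals, their totals are distinct, and each has a position not used by the other two.

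**Lemma 2.1.** *The following are equivalent: (a) the pattern is single-line; (b) the totals take at most two values; (c) there is no triangle.*

The equivalence of (a) and (b) is the description of Boolean linear functions on the symmetric group by Ellis et al. (2011). We also need (c).

*Proof.* The implications (a)⇒(b)⇒(c) are clear. Assume (c) and $n\ge3$. No square submatrix contains a triangle, because one could extend it by a transversal of the complementary submatrix.

Deleting positions $(2,3)$ and $(3,2)$ from a $3\times3$ array leaves three transversals, each with a private position. Up to row and column permutations, this gives every triple of transversals that are not all of one parity. If three transversals of one parity had distinct totals, we could replace one of them by a transversal of the other parity and keep the totals distinct. Hence each $3\times3$ submatrix has at most two totals.

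Subtract row and column constants so that the first row and column vanish. A $3\times3$ submatrix containing them, with remaining block $\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$, has the totals $a,b,c,d,a+d,b+c$. If $a,d\ne0$, then $a=d$, the two values are $a$ and $2a$, and so $b=c=a$. The case $b,c\neq0$ is symmetric. Otherwise $0$ is a total, and the nonzero entries of the block are again equal. Thus all nonzero entries of the pattern have one value $\theta$ and fill a rectangle $I\times J$.

If $I$ or $J$ has at most one element, (a) holds. If $I$ omits only the first row, subtracting $\theta$ from the columns in $J$ gives (a). The case where $J$ omits only the first column is similar. In the remaining case, take a $4\times4$ submatrix that meets $I\times J$ exactly in its upper left $2\times2$ block. The positions
$$\begin{bmatrix}*&*&*&\cdot\\ *&\cdot&\cdot&*\\ *&\cdot&*&\cdot\\ \cdot&*&\cdot&*\end{bmatrix}$$
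contain exactly three transversals. Their totals are $0,\theta,2\theta$, and they have the private positions $(1,3),(1,1),(1,2)$. This contradicts (c). $\square$

The design below uses only the following property.

- **A.4** $h_{ik}=a_i+b_k+\theta e_{ik}$ with real $a_i,b_k$, $\theta>0$ and integers $e_{ik}$. Moreover, $\det N=e^{-t_0s}d$ with $d=\sum_{l=0}^{n_d}d_l(s)e^{-l\theta s}$, and one of the polynomials $\sum_l d_l(\infty)z^l$ and $\sum_l d_{n_d-l}(\infty)z^l$ has no zero in $|z|\le1$.

The two alternatives are the $F$ and $I$ cases of Gümüşsoy and Özbay (2006). The second part of the next lemma is their factorization.

**Lemma 2.2.** *Let A.1–A.3 hold. If the pattern is single-line, then A.4 holds. If A.4 holds, there is a real regular delay sum $\delta$, with delays in $\{0,\theta,2\theta,\dots\}$, such that $\delta^{\pm1}\in\mathcal H^\infty$ and $\delta^\sim\delta=\det(N^\sim N)$.*

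*Proof.* For a single-line pattern, $d=d_0+d_1e^{-\theta s}$. If $|d_0(\infty)|=|d_1(\infty)|$, then $d(j\omega)\to0$ along a sequence, contrary to A.3. This gives A.4.

Under A.4, replace $d$ by $e^{-n_d\theta s}d^\sim$ if necessary, so that the first alternative holds. Then $|d|$ is bounded above and away from zero on $\operatorname{Re}s\ge0$ outside a large disc. Inside the disc $d$ has finitely many unstable zeros and poles, none on the axis. Removing them with finite Blaschke products gives $\delta$. $\square$

### 2.2 Toeplitz Equations with FIR Solutions

Let $\mathcal A\subset\mathcal H^\infty$ be the ring of delay sums that have proper coefficients and nonnegative delays and are analytic on $\operatorname{Re}s\ge0$. Every element of $\mathcal A$ has the form $H+\mathcal F$, where $H$ is a delay sum with stable coefficients and $\mathcal F$ is an FIR filter (Gümüşsoy and Özbay, 2006). To see this, collect in $\mathcal F$ the partial fractions of the coefficients with poles in $\operatorname{Re}s\ge0$. Then $\mathcal F$ is entire, so its impulse response vanishes after the last delay.

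The next result is the main tool. Cutting the time axis to obtain ordinary differential equations is a familiar device for commensurate delays (Glover et al., 1990; Kharitonov, 2013). Here the offsets $c_\mu$ are arbitrary real numbers.

**Proposition 2.1.** *Let $Z=R^\sim Z_0R$, where*

1. *$R$ and $R^{-1}$ are proper rational matrices with no imaginary poles;*
2. *$Z_0$ is a square matrix of regular delay sums, and the delays of its entry $(\mu,\nu)$ lie in $c_\nu-c_\mu+\theta\mathbb Z$;*
3. *$\det Z_0=\varrho\,\delta^\sim\delta$, with $\varrho\ne0$ rational and $\delta$ as in Lemma 2.2;*
4. *$\ker T_Z$ is finite dimensional.*

*Then one can construct a finite set $\mathcal T\ni0$ and a polynomial $\chi\neq0$ with the following property. Let*
$$\mathcal V=\{f\in\mathcal L^2:\ \chi(\partial)f=0\text{ on }\mathbb R\setminus\mathcal T\}.$$
*For every constant vector $x_0$, the solutions of $T_Z\varphi=x_0/(s+1)$ are exactly the functions $\varphi=\xi/\delta$ for which*
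$$Z\xi=\delta\Big(\frac{x_0}{s+1}+\eta\Big),\qquad \xi\in\mathcal V\cap\mathcal H^2,\quad\eta\in\mathcal V\cap\mathcal H^2_- . \tag{3}$$

*Proof.* Every solution of (3) gives a solution $\varphi$. Conversely, let $\varphi$ be a solution and put $\xi=\delta\varphi$, $\eta=\Pi_-Z\varphi$. We must construct $\mathcal V$ so that it contains $\xi$ and $\eta$.

Let $q$ be a common denominator of $1/(s+1)$, of $R^{\pm1}$ and $(R^\sim)^{\pm1}$, and of the coefficients of $\delta$, $Z_0$ and $\operatorname{adj}(Z_0)/\varrho$. Let $L$ be a positive multiple of $\theta$ that bounds the absolute values of the delays in $Z_0$ and $\operatorname{adj}Z_0$. Define
$$X=\delta R\varphi,\qquad Y=Z_0R\varphi=(R^\sim)^{-1}\Big(\frac{x_0}{s+1}+\eta\Big),$$
so that $Z_0X=\delta Y$. Multiplication by a quasi-polynomial acts on signals as a differential-difference operator, in the sense of distributions.

*Step 1: compact supports.* The first expression for $Y$ shows that $q^2Y$ vanishes on $t<-L$. The second shows that it vanishes on $t>0$. Similarly $q^2X$ vanishes on $t<0$. By condition 3,
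$$q^3X=\frac1{\delta^\sim}\cdot\frac{q\operatorname{adj}Z_0}{\varrho}\cdot q^2Y .$$
The product of the last two factors vanishes on $t>L$. After division by a high power of $1-s$ it lies in $e^{-Ls}\mathcal H^2_-$. This space is invariant under $1/\delta^\sim\in\mathcal H^\infty_-$. Hence $q^3X$ is supported in $[0,L]$, and $q^3Y$ is supported in $[-L,0]$.

*Step 2: ordinary differential equations.* Put $\Lambda=\operatorname{diag}(e^{-c_\mu s})$, $\tilde X=\Lambda q^3X$ and $\tilde Y=\Lambda q^3Y$. Then
$$(q\Lambda Z_0\Lambda^{-1})\tilde X=(q\delta)\tilde Y. \tag{4}$$
By condition 2, all delays in (4) are multiples of $\theta$. The component $\tilde X_\mu$ is supported in $[c_\mu,c_\mu+L]$, and $\tilde Y_\mu$ is supported in $[c_\mu-L,c_\mu]$.

The points of $\bigcup_\mu(c_\mu+\theta\mathbb Z)$ cut the line into open intervals, which form finitely many classes modulo $\theta$. Choose one interval $I$ from each class. Restrict each $\tilde X_\mu$ and $\tilde Y_\mu$ to the $L/\theta$ translates $I+k\theta$ that lie in its supporting interval, and move these restrictions back to $I$. They form a finite vector $\zeta$ of distributions on $I$. Equation (4), on all translates of $I$, reads
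$$\Omega_I(\partial)\zeta=0,$$
where $\Omega_I(s)$ is a finite polynomial matrix built from the coefficients of (4).

*Step 3: $\Omega_I$ has full column rank.* Otherwise $\Omega_Ip=0$ for a polynomial vector $p\ne0$. For $g\in C_c^\infty(I)$ take $\zeta=p(\partial)q(\partial)g$, and take zero on the other classes of intervals. Reassembling the pieces and undoing $\Lambda$ gives smooth, compactly supported signals $X_g\in\mathcal H^2$ and $Y_g\in\mathcal H^2_-$ with $Z_0X_g=\delta Y_g$.

Because of the factor $q(\partial)$, we also have $R^{-1}X_g\in\mathcal H^2$ and $R^\sim Y_g\in\mathcal H^2_-$. So $\varphi_g=R^{-1}X_g/\delta$ lies in $\mathcal H^2$ and satisfies $Z\varphi_g=R^\sim Y_g$. Thus $\varphi_g\in\ker T_Z$. The map $g\mapsto\varphi_g$ is injective, which contradicts condition 4.

*Step 4.* Let $\chi_I$ be a nonzero maximal minor of $\Omega_I$. By Cramer's rule, $\chi_I(\partial)\zeta=0$. Put
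$$\chi=q^4\prod_I\chi_I,\qquad \mathcal T=[-L,L]\cap\bigcup_{\mu,\nu}(c_\mu-c_\nu+\theta\mathbb Z).$$
Since $\xi=R^{-1}X$ and $\eta=R^\sim Y-x_0/(s+1)$, both are annihilated by $\chi(\partial)$ outside $\mathcal T$. $\square$

**Remarks:**

1. On each component of $\mathbb R\setminus\mathcal T$, an element of $\mathcal V$ is a combination of functions $t^ke^{\lambda t}$ with $\chi(\lambda)=0$. So (3) is an identity between delay sums with finitely many unknown constants. Clearing denominators and comparing the coefficients of $s^ke^{-\tau s}$ gives a finite linear system. We denote its matrix by $M(Z)$. Its kernel is isomorphic to $\ker T_Z$.
2. The set $\mathcal T$ depends only on the delays. The degree of $\chi$ and the size of $M(Z)$ are bounded in terms of the delays and the degrees of the data.

**Corollary 2.1.** *If, in addition, $Z=Z^\sim$ and $T_Z$ is invertible, then (3) yields a matrix $\Phi$ such that $\Phi^{\pm1}\in\mathcal H^\infty$, $\delta\Phi\in\mathcal A$, and $\Phi^\sim Z\Phi$ is constant and invertible. If $Z$ is real, so is $\Phi$.*

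*Proof.* Solve (3) with $x_0$ running through the columns of $I$, and let $\xi,\eta$ be the matrices of solutions. Put $\Phi=(s+1)\xi/\delta$. The signal $\xi$ is a square integrable piecewise exponential polynomial, so $(s+1)\xi\in\mathcal A$ and $\Phi\in\mathcal H^\infty$. In the same way, $\Psi=Z\Phi=I+(s+1)\eta$ lies in $\mathcal H^\infty_-$.

The matrix $\Sigma=\Phi^\sim Z\Phi=\Phi^\sim\Psi=\Psi^\sim\Phi$ lies in $\mathcal H^\infty_-\cap\mathcal H^\infty$, so it is constant. Since $\Psi(-1)=I$, neither $\det\Psi$ nor $\det\Phi$ vanishes identically. Hence $\Sigma$ is invertible and $\Phi^{-1}=\Sigma^{-1}\Psi^\sim\in\mathcal H^\infty$. Reality follows from the uniqueness of the solutions. $\square$

### 2.3 Common Zeros of Quasi-Polynomials

Let $\mathbb L\subset\mathbb R$ be a finitely generated group. The quasi-polynomials with delays in $\mathbb L$ form a Laurent polynomial ring over $\mathbb C[s]$. We denote it by $\mathcal R_{\mathbb L}$; it has unique factorization. Estimates of the following kind are known in value distribution theory (see Levin and Wang, 2020). We give a direct proof.

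**Lemma 2.3.** *Two nonzero coprime elements $a,b$ of $\mathcal R_{\mathbb L}$ have $o(r)$ distinct common zeros in $|s|\le r$.*

*Proof.* Let $0<\epsilon<1$. Dirichlet's theorem, applied to a basis of $\mathbb L$, gives an integer $k\ge1$ and a homomorphism $\nu:\mathbb L\to\mathbb Z$ such that $|k\tau-\nu(\tau)|\le c\epsilon$ for all delays $\tau$ of $a$ and $b$. Here $c$ does not depend on $\epsilon$. For $a=\sum a_\tau(s)e^{-\tau s}$ put
$$a(s,y)=\sum a_\tau(s)\,e^{-(\tau-\nu(\tau)/k)s}\,y^{\nu(\tau)},$$
and define $b(s,y)$ likewise. Then $a(s,e^{-s/k})=a(s)$.

The substitution $e^{-\tau s}\mapsto e^{-\tau s}x^{\nu(\tau)}$ is an automorphism of $\mathcal R_{\mathbb L}[x^{\pm1}]$, so it preserves coprimeness. Gauss's lemma and the change of variable $x=ye^{s/k}$ show that $a(s,y)$ and $b(s,y)$ are coprime Laurent polynomials in $y$ over the field of finite functions.

Multiply them by powers of $y$ to obtain polynomials with nonzero constant terms, and form their resultant. If one has degree zero, use that one instead. We obtain a nonzero quasi-polynomial that vanishes at all common zeros of $a$ and $b$. It is a determinant of size $O(k)$ whose entries have delays of size $O(\epsilon/k)$, so its exponential type is $O(\epsilon)$. By Jensen's formula it has at most $O(\epsilon r)+o(r)$ zeros in $|s|\le r$. Since $\epsilon$ is arbitrary, the lemma follows. $\square$

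## 3. Main Results

**Theorem 3.1.** *Let A.1–A.3 hold. Suppose that $n=2$, or that the pattern is single-line, or more generally that A.4 holds.*

*(a) For each $\gamma>\gamma_0$ one can construct a matrix $M_\gamma$ whose size is bounded independently of $\gamma$. The optimal cost is the largest $\gamma>\gamma_0$ for which $M_\gamma$ has a nontrivial kernel. If there is no such $\gamma$, then $\gamma_{opt}=\gamma_0$.*

*(b) For each $\gamma>\gamma_{opt}$, solving linear systems with the matrix $M_\gamma$ gives a real $2n\times2n$ matrix $\Xi=H+\mathcal F$ over $\mathcal A$, with $\Xi^{-1}\in\mathcal H^\infty$. The stabilizing controllers of cost at most $\gamma$ are exactly*
$$C=D\,(\Xi_{11}U+\Xi_{12})(\Xi_{21}U+\Xi_{22})^{-1},\qquad U\in\mathcal H^\infty,\ \|U\|_\infty\le1. \tag{5}$$

*(c) Some optimal controller is finite.*

**Theorem 3.2.** *Suppose that a pattern is not single-line. Then there are a stable, strictly proper plant with this pattern and scalar weights, satisfying A.1–A.3, for which optimal controllers exist but none is finite.*

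Together with Lemma 2.1, these theorems give the classification.

**Corollary 3.1.** *For an $n\times n$ pattern the following are equivalent.*

1. *Every problem (2) with this pattern that satisfies A.1–A.3 has a finite optimal controller.*
2. *The sums $\sum_ih_{i\sigma(i)}$ take at most two values as $\sigma$ runs through the permutations.*
3. *The pattern is single-line.*

### 3.1 Reduction to a Toeplitz Operator

This subsection is standard and uses only A.1–A.3.

If the cost is finite, then $VPQ=ND^{-1}Q$ is bounded on the axis, so $D^{-1}Q\in\mathcal H^\infty$. Since $D$ is outer and $P$ is bounded on the axis, (1) then holds for $(P,Q)$ if and only if it holds for $(PD,D^{-1}Q)$. We may therefore replace $P$ by $PD$ and assume $D=I$. Finite cost also forces $PQ\to0$ as $|s|\to\infty$ in the right half plane. Hence $C=Q(I-PQ)^{-1}$ exists and is proper.

Let $P_u$ be the sum of the principal parts of $P$ at its unstable poles. It is rational and $P-P_u\in\mathcal H^\infty$, so (1) is unchanged when $P$ is replaced by $P_u$. Take coprime factorizations $P_u=N_rM_r^{-1}=M_l^{-1}N_l$ with $M_r,M_l$ inner. Take a stable rational solution of $M_lS_0+N_lQ_0=I$ with $Q_0$ strictly proper. By the Youla parametrization (Vidyasagar, 1985), the solutions of (1) are
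$$Q=(Q_0+M_rK)M_l,\qquad K\in\mathcal H^\infty .$$
The cost of this $Q$ is $\|A+BK\|_\infty$, where
$$[\,B\ \ A\,]=GR,\qquad G=\begin{bmatrix}-W_1P&W_1\\W_2P&0\end{bmatrix},\qquad R=\begin{bmatrix}M_r&Q_0\\0&M_l^{-1}\end{bmatrix}.$$
The functions $A$ and $B$ are bounded and continuous on the axis, and $B^*B$ is uniformly positive there. For such data the two-block Nehari theorem (Peller, 2003, Ch. 2) says that the infimum over $K$ is attained and that
$$\gamma_{opt}=\|\Gamma\|,\qquad \Gamma=\Pi_{\mathcal L^2\ominus B\mathcal H^2}\,A|_{\mathcal H^2}.$$

Define
$$Z_\gamma=[\,B\ \ A\,]^\sim[\,B\ \ A\,]-\operatorname{diag}(0,\gamma^2I)=R^\sim Z_0R,$$
$$Z_0=\begin{bmatrix}N^\sim N&-P^\sim W_1^\sim W_1\\-W_1^\sim W_1P&W_1^\sim W_1-\gamma^2I\end{bmatrix}.$$
The Schur complement of $N^\sim N$ in $Z_0$ is $\operatorname{diag}(\kappa_i-\gamma^2)$. Hence
$$\det Z_0=\det(N^\sim N)\prod_i(\kappa_i-\gamma^2), \tag{6}$$
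and $Z_\gamma$ has signature $(n,n)$ on the axis when $\gamma>\gamma_0$.

**Lemma 3.1.** *We have $\gamma_{opt}\ge\gamma_0$. The operator $T_{Z_\gamma}$ has finite dimensional kernel for $\gamma>\gamma_0$ and is invertible for $\gamma>\gamma_{opt}$. If $\gamma_{opt}>\gamma_0$, its kernel at $\gamma=\gamma_{opt}$ is nontrivial.*

*Proof.* At each frequency, $K_*=-(B^*B)^{-1}B^*A$ minimizes $\|A+BK\|$, and the minimum is $\max_i\kappa_i^{1/2}$. So $\gamma_{opt}\ge\gamma_0$.

As $|\omega|\to\infty$, we have $\|A(j\omega)\|\to\|W_1(\infty)\|\le\gamma_0$. Let $K_\epsilon$ be $K_*$ times a continuous, compactly supported cutoff with values in $[0,1]$ that equals one on a long interval. By convexity, $\|A+BK_\epsilon\|_\infty\le\gamma_0+\epsilon$. On $\mathcal H^2$,
$$\Gamma=\Pi_{\mathcal L^2\ominus B\mathcal H^2}\big(A+BK_\epsilon-B\,\Pi_-K_\epsilon\big).$$
The Hankel operator $\Pi_-K_\epsilon$ has a continuous symbol, so it is compact by Hartman's theorem. Thus the essential norm of $\Gamma$ is at most $\gamma_0$.

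The upper left block $T_{B^*B}$ of $T_{Z_\gamma}$ is invertible, and its Schur complement is $\Gamma^*\Gamma-\gamma^2$. All remaining claims follow. $\square$

### 3.2 Optimal $\mathcal H^\infty$ Controller Design

*Proof of Theorem 3.1.* By Lemma 2.2 we may assume A.4. Put $c_k=b_k$ and $c_{n+i}=-a_i$. Because the weights are diagonal, entry $(k,l)$ of $N^\sim N$ has the delays $h_{il}-h_{ik}\in b_l-b_k+\theta\mathbb Z$. Entry $(i,k)$ of $W_1^\sim W_1P$ has the delay $h_{ik}\in b_k+a_i+\theta\mathbb Z$. This is condition 2 of Proposition 2.1. For $\gamma>\gamma_0$, condition 3 follows from (6) and Lemma 2.2, and condition 4 from Lemma 3.1.

*(a)* Take $M_\gamma=M(Z_\gamma)$ and apply Lemma 3.1. The delays and degrees of the data are bounded independently of $\gamma$.

*(b)* Apply Corollary 2.1. After multiplying $\Phi$ on the right by a real constant matrix, we have
$$\Phi^\sim Z_\gamma\Phi=\operatorname{diag}(I,-I).$$
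We now use the geometric argument of Ball and Helton (1983); see also Green et al. (1990). For $\varphi=\Phi(f,g)$ the form $\langle Z_\gamma\varphi,\varphi\rangle$ equals $\|f\|^2-\|g\|^2$. It is uniformly positive on $\mathcal P=\mathcal H^2\oplus0$. Therefore
$$\Phi^{-1}\mathcal P=\{(f,Ef):f\in\mathcal D_+\}$$
for a subspace $\mathcal D_+\subset\mathcal H^2$ and an operator $E$ with $\|E\|<1$.

Let $K$ have cost at most $\gamma$; such a $K$ exists. The form is nonpositive on the graph $\mathcal N=\{(Kg,g):g\in\mathcal H^2\}$. So $\Phi^{-1}\mathcal N=\{(Ug,g):g\in\mathcal D_-\}$ for a contraction $U$. Extend $E$ and $U$ to $\mathcal H^2$ without increasing their norms. The operator
$$\begin{bmatrix}I&U\\E&I\end{bmatrix} \tag{7}$$
is invertible. Since $\mathcal P+\mathcal N=\mathcal H^2\oplus\mathcal H^2$, it maps $\mathcal D_+\oplus\mathcal D_-$ onto the whole space. Hence $\mathcal D_+=\mathcal D_-=\mathcal H^2$.

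Write $\Phi^{-1}\left[\begin{smallmatrix}K\\I\end{smallmatrix}\right]=\left[\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\right]$. Then $U_2\mathcal H^2=\mathcal D_-=\mathcal H^2$, so $U_2^{-1}\in\mathcal H^\infty$. Thus $U=U_1U_2^{-1}$ is in the unit ball of $\mathcal H^\infty$, and
$$K=(\Phi_{11}U+\Phi_{12})(\Phi_{21}U+\Phi_{22})^{-1}. \tag{8}$$

Conversely, let $U$ be in the unit ball of $\mathcal H^\infty$. Since (7) is invertible and $\mathcal D_+=\mathcal H^2$, the spaces $\mathcal P$ and $\Phi\left[\begin{smallmatrix}U\\I\end{smallmatrix}\right]\mathcal H^2$ add up to the whole space. The second components give $(\Phi_{21}U+\Phi_{22})\mathcal H^2=\mathcal H^2$. So (8) defines $K\in\mathcal H^\infty$. Moreover $\left[\begin{smallmatrix}K\\I\end{smallmatrix}\right]^*Z_\gamma\left[\begin{smallmatrix}K\\I\end{smallmatrix}\right]\le0$ on the axis, which means that its cost is at most $\gamma$.

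Finally, put
$$R_P=\begin{bmatrix}M_r&Q_0\\-PM_r&M_l^{-1}-PQ_0\end{bmatrix},\qquad \Xi=R_P\,\delta\Phi .$$
The matrix $R_P$ is over $\mathcal A$, because $P_uM_r=N_r$ and $M_l^{-1}-P_uQ_0=S_0$ are stable. Its determinant $\det M_r/\det M_l$ is a nonzero constant. So $\Xi$ is over $\mathcal A$ and $\Xi^{-1}\in\mathcal H^\infty$. Since
$$R_P\begin{bmatrix}K\\I\end{bmatrix}=\begin{bmatrix}Q\\I-PQ\end{bmatrix}M_l^{-1},$$
formula (8) becomes (5).

*(c)* Let $\gamma_l\downarrow\gamma_{opt}$, and let $K_l$ be given by (8) with $U=0$. The $K_l$ are bounded in $\mathcal H^\infty$, because $B^*B$ is uniformly positive. A subsequence converges weak-$*$ and locally uniformly to an optimal $K$.

The entries of $\chi\delta\Phi$ are quasi-polynomials with delays in $\mathcal T$ and degree at most $\deg\chi$. So each entry of $K_l$ is a ratio $f_l/g_l$, where $f_l$ and $g_l$ lie in one finite dimensional space of quasi-polynomials that does not depend on $l$. Normalize $(f_l,g_l)$ and pass to a limit $(f,g)\neq(0,0)$. The corresponding entry of $K$, multiplied by $g$, equals $f$. Hence $g\ne0$ and the entry is $f/g$. Thus $K$ is finite, and so is $C$. $\square$

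For $U=0$, formula (5) reads
$$C=D\,(H_{12}+\mathcal F_{12})(H_{22}+\mathcal F_{22})^{-1}.$$
The two bracketed factors are right coprime because $\Xi^{-1}\in\mathcal H^\infty$. So this form contains no unstable pole-zero cancellation.

### 3.3 Patterns without Finite Optimal Controllers

*Proof of Theorem 3.2.* By Lemma 2.1 the pattern has a triangle. Let $P_1$ have the entry $e^{-h_{ik}s}$ at each position of the triangle and zero elsewhere. Multiply one private entry of the transversal with the middle total by $3+1/(s+1)$. Then
$$\det P_1=\pm e^{-t_0s}\Delta(s),\qquad \Delta(s)=3+\frac1{s+1}\pm e^{-\alpha s}\pm e^{\beta s},\qquad\alpha,\beta>0,$$
and $\operatorname{Re}\Delta\ge1$ on the axis. The plant is $P=P_1/(s+1)$. Let $\Theta$ be a real inner matrix with $\Theta\mathcal H^2=P_1\mathcal H^2$. Its determinant $m$ is the inner factor of $\det P_1$ and is analytic across the axis.

The idea is that a finite optimal controller would make one particular unstable zero irrelevant to the cost. We first locate this zero, and then choose weights for which it matters.

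*Step 1: choice of a zero.* Let $\Delta_1(s)=(1-s)\Delta(-s)$. It has degree one in $s$ with coprime coefficients, so it is prime in every ring $\mathcal R_{\mathbb L}$ that contains it.

Apply the argument principle to $\Delta_1$ on the rectangle $[0,\sigma]\times[1,r]$ with $\sigma$ large, moving the horizontal sides slightly to avoid zeros. The argument changes by $\alpha r+O(1)$ on the right side and by $O(1)$ on the imaginary axis. It changes by $O(1)$ on the horizontal sides, where $\operatorname{Re}\Delta_1$ has at most five zeros or vanishes identically. Multiplicities are at most five, since $\Delta_1$ solves a linear differential equation of order six. So the number of distinct zeros in the rectangle grows linearly in $r$. The same holds in the left half plane, with $\beta$ in place of $\alpha$.

Let $\mathcal U$ be the $\mathbb C(s)$-space of rational vectors $p$ for which $\Theta p$ is finite. Choose a basis $p_1,\dots,p_k$ of polynomial vectors, possibly empty. Write each nonzero entry of each $\Theta p_i$ as $a/b$ in lowest terms, in a common ring $\mathcal R_{\mathbb L}$ containing $\Delta_1$. These entries are analytic in the right half plane. If $\Delta_1$ divided $b$, then $a$ would be coprime to $\Delta_1$ and would vanish at all its right half plane zeros, contrary to Lemma 2.3. So every $b$ is coprime to $\Delta_1$.

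By Lemma 2.3 again, $\Delta_1$ has a nonreal zero $s_0$ in the left half plane such that no $b$ vanishes at $s_0$ or $\bar s_0$. We may also require $[\,p_1\cdots p_k\,]$ to have full column rank at these points. Cramer's rule then gives:

$(*)$ If $p\in\mathcal U$ is analytic at $s_0$ and $\bar s_0$, then so is $\Theta p$.

The point $s_1=-s_0$ is an unstable zero of $\det P$. Write $m=m_0m_1$, where the finite Blaschke product $m_1$ carries the zeros of $m$ at $s_1$ and $\bar s_1$ with their full multiplicities.

*Step 2: choice of the weights.* Since $s_1$ is not real, there is a real, stable, strictly proper rational $g$ with $\|g\|_\infty<1/2$ and $c:=m_0(s_1)g(s_1)>0$. The function $m_0g$ is continuous on the closed right half plane and vanishes at infinity. So there is a real polynomial $w$ in $1/(s+1)$ with
$$w(\infty)=1,\qquad \|w-1-m_0g\|_\infty<c/3 .$$
By a small perturbation we arrange that $w(s_0)w(-s_0)$ is not real. Note that $w^{-1}\in\mathcal H^\infty$ and $\|w\|_\infty<2$.

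Take $W_1=wI$ and $W_2=w_2I$, where $w_2=\epsilon(s+1)$ and $\epsilon>0$ is small. Then A.1–A.3 hold with $D=I$, and we may take $R=I$. Optimal controllers exist by Section 3.1. Write $\gamma=\gamma_{opt}$. Since $P(s_1)$ is singular, $I-PQ$ has the eigenvalue one at $s_1$. Together with the choice $Q=0$, this gives
$$1+2c/3<|w(s_1)|\le\gamma<2. \tag{9}$$
Also $\gamma_0\to1$ as $\epsilon\to0$, so $\gamma>\gamma_0$ for small $\epsilon$.

*Step 3: the worst disturbance.* By Lemma 3.1 there is a nonzero $(u,x)\in\ker T_{Z_\gamma}$, and $x\ne0$. Put $v=Pu$. The kernel equations are
$$\rho:=w^\sim w(x-v)-\gamma^2x\in\mathcal H^2_-,\qquad y:=\frac{w_2^\sim w_2v-w^\sim w(x-v)}{1-s}\ \perp\ \Theta\mathcal H^2. \tag{10}$$
Here $\rho=\Pi_-\big(w^\sim w(x-v)\big)$ is rational, with poles only at $s=1$. Eliminating $x$ gives
$$(1-s)E_1y=E_2v-w^\sim w\rho, \tag{11}$$
$$E_1=w^\sim w-\gamma^2,\qquad E_2=w_2^\sim w_2E_1-\gamma^2w^\sim w .$$
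Since $\gamma>\gamma_0$, the function $E_2$ has no imaginary zeros and grows like $s^2$. The vector $p=\Theta^\sim v$ lies in $\mathcal H^2$, and
$$p=\frac{(1-s)E_1}{E_2}\,\Theta^\sim y+\frac{w^\sim w}{E_2}\,\Theta^\sim\rho . \tag{12}$$
Both $\Theta^\sim y$ and $\Theta^\sim\rho$ lie in $\mathcal H^2_-$. Applying $\Pi_+$ to (12) shows that $p$ is rational, with poles only at $-1$ and at zeros of $E_2$.

The number $w^\sim(s_0)w(s_0)$ is not real, so $E_1(s_0)\ne0$. By (9), also $E_2(s_0)\neq0$ for small $\epsilon$. In particular, $p$ is analytic at $s_0$ and $\bar s_0$.

*Step 4: the contradiction.* The vector $Ax+Bu=\Gamma x$ is orthogonal to $B\mathcal H^2$ and has norm $\gamma\|x\|$. For any optimal $Q$,
$$\gamma^2\|x\|^2\ge\|(A+BQ)x\|^2=\gamma^2\|x\|^2+\|B(Qx-u)\|^2 .$$
Hence $u=Qx$, and (10) gives $(E_1I-w^\sim wPQ)x=\rho$. The matrix on the left tends to $(1-\gamma^2)I$ as $\omega\to\infty$, so its determinant does not vanish identically.

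Suppose that an optimal controller is finite. Then $Q$, $x$ and $v=\Theta p$ are finite. By $(*)$, $v$ is analytic at $s_0$ and $\bar s_0$. By (11), $y$ is finite and analytic there too. Now
$$m^\sim y=(\operatorname{adj}\Theta)^\sim\Theta^\sim y\in\mathcal H^2_-,$$
and this function vanishes at $s_0$ and $\bar s_0$ at least to the order of $m_1^\sim$. Hence $m_0^\sim y\in\mathcal H^2_-$, that is, $y\perp m_0\mathcal H^2$.

Thus $y$ is orthogonal to $\Theta\mathcal H^2+m_0\mathcal H^2$. By (10), this says that $v$ minimizes
$$\|w(x-v')\|^2+\|w_2v'\|^2\quad\text{over}\quad v'\in(s+1)^{-1}(\Theta\mathcal H^2+m_0\mathcal H^2).$$
The value at $v$ is $\gamma^2\|x\|^2$. The choice $v'=m_0gx/w$ gives
$$\gamma^2\le(1+c/3)^2+\epsilon^2\|(s+1)g/w\|_\infty^2 .$$
For small $\epsilon$ this contradicts (9). $\square$

**Remark.** The same patterns govern the inner-outer factorization. For a stable plant satisfying A.1–A.4, Corollary 2.1 applied to $Z=N^\sim N$ gives, after normalization, finite inner and outer factors $N=(N\Phi)\Phi^{-1}$. For the plant of Theorem 3.2 the inner factor $\Theta$ is not finite. If it were, $(*)$ would make it analytic at $s_0$, whereas $\det\Theta=1/m^\sim$ has a pole there.

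## 4. Examples

### 4.1 A Distillation Column

The model of Wood and Berry (1973) is
$$P(s)=\begin{bmatrix}\dfrac{12.8e^{-s}}{16.7s+1}&\dfrac{-18.9e^{-3s}}{21s+1}\\[3mm]\dfrac{6.6e^{-7s}}{10.9s+1}&\dfrac{-19.4e^{-3s}}{14.4s+1}\end{bmatrix}.$$
Its dead times are not input/output delays, since $1+3\ne3+7$. On the axis, $|p_{12}p_{21}/(p_{11}p_{22})|<2/3$. So A.3 holds with $D=I$ for any weights in A.2 whose $w_{2i}$ grow like $s$. Theorem 3.1 applies with $\theta=6$. It also applies if the four dead times are replaced by any nonnegative real numbers.

### 4.2 A Plant with Infinitely Many Unstable Zeros

Let $h,\tau,\theta>0$ be arbitrary, $k>1$ and $0<\epsilon\le1$. Take
$$P=\frac1{s+1}\begin{bmatrix}1&e^{-hs}\\e^{-\tau s}&ke^{-(h+\tau+\theta)s}\end{bmatrix},\qquad W_1=\frac{I}{s+1},\qquad W_2=\epsilon(s+1)I .$$
The zeros lie on $\operatorname{Re}s=(\ln k)/\theta$. The inner factor is
$$\Theta=\frac1{\sqrt2}\begin{bmatrix}1&b\\e^{-\tau s}&-e^{-\tau s}b\end{bmatrix},\qquad b(s)=e^{-hs}\,\frac{ke^{-\theta s}-1}{k-e^{-\theta s}} .$$
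Here $\gamma_0=\sqrt{\epsilon/2}$. Taking $Q$ to be a small positive multiple of $P(0)^{-1}$ shows that $\gamma_{opt}<1$.

For $\gamma_0<\gamma<1$, let $f$ be the real Hurwitz quadratic with
$$f(s)f(-s)=\epsilon^2\gamma^2(1-s^2)^2-\epsilon^2(1-s^2)+\gamma^2 .$$
Equations (10)–(12) describe $\ker T_{Z_\gamma}$ for these weights too. Since $(s+1)p\in\mathcal H^2$, they give $\rho=\rho_0/(1-s)$ and $p=p_0/f$ with constant vectors $\rho_0,p_0$. Then (11) becomes
$$(1-s)^2\big(1-\gamma^2(1-s^2)\big)\,y=-(1-s)f(-s)\Theta(s)p_0-\rho_0 .$$
The right side must vanish at $\pm j\omega$, where $\omega=\sqrt{\gamma^{-2}-1}$. Conversely, if it does, then $v=\Theta p_0/f$ and $x=v+(\gamma^2v+\rho)/E_1$ satisfy (10) with $x\in\mathcal H^2$. The kernel is therefore nontrivial exactly when the entrywise imaginary part of $(1-j\omega)f(-j\omega)\Theta(j\omega)$ is singular.

With $\psi=\arg\big((1+j\omega)f(j\omega)\big)$ and $\phi=-\arg b(j\omega)$, this condition is
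$$\cos(2\psi+\phi+\tau\omega)=\cos\phi\,\cos\tau\omega .$$
The optimal cost is the largest root $\gamma$ of this equation in $(\gamma_0,1)$, or $\gamma_0$ if there is none.

## 5. Concluding Remarks

Under A.1–A.3, the FIR structure known for SISO delay plants and for input/output delays extends to all $2\times2$ dead-time processes, with no arithmetic condition on the delays. For larger plants, the single-line patterns are exactly those that always admit a finite optimal controller. The design requires polynomial roots, the finitely many unstable zeros of one scalar quasi-polynomial, linear algebra, and a search over $\gamma$.

Theorem 3.2 is a statement about patterns. A particular plant with another pattern may still have a finite solution, for instance when it satisfies A.4. The matrix $M_\gamma$ is not of minimal size, and our bound on its size grows with the ratio of the dead times to $\theta$. The suboptimal controllers are given by a formula, while the optimal one is obtained as their limit.

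Diagonal weights are used to keep condition 2 of Proposition 2.1, and the absence of a weight on the control signal is used in (6). Full weights, control weights and poles on the imaginary axis are not covered here.
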